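# A sharp stability threshold for primal-dual Laplacian gradient flow dynamics on weight-balanced directed networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ding and Jovanović proved that their primal-dual Laplacian gradient flow for resource allocation is globally asymptotically stable on a fixed undirected network. We extend this theorem to convex local constraints and to networks that switch arbitrarily within a compact set of strongly connected weight-balanced digraphs. We assume $m$-strongly convex costs with Lipschitz gradients, existence of a KKT point, and an initial state with the correct total resource. Stability holds if a network index $\sigma$, which is zero for a fixed undirected graph, is smaller than $\kappa$. For penalty parameter $\mu$, $\kappa=2\sqrt{m/\mu}$ if $m\mu\le1$ and $\kappa=m+1/\mu$ otherwise. For polyhedral constraints, convergence is semi-globally exponential. The threshold is sharp in two senses. On every fixed digraph with $\sigma>\kappa$, some quadratic problem with four resources and box constraints has an unstable equilibrium. For one nonnegative resource and all $m$ and $\mu$, periodic solutions occur for some problem on some digraph with $\sigma=\kappa$. For one resource, we also give a stabilizing range of $\mu$ that depends only on the network.**

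## I. Introduction

In distributed resource allocation, agents with private costs and operating limits must share a fixed supply while communicating only with their neighbors. Economic dispatch in power systems is a standard instance. With $n$ agents and $d$ resources, the problem reads

$$
\begin{array}{ll}\underset{x}{\text{minimize}} & \sum_{j=1}^n \big(f_j(x_j)+g_j(x_j)\big)\\[2pt] \text{subject to} & \sum_{j=1}^n x_j=b,\end{array}\tag{1}
$$

where $x_j\in\mathbb R^d$, $f_j$ is a smooth cost, and $g_j$ is a convex function such as the indicator of a local constraint set.

Building on the proximal augmented Lagrangian [2], Ding and Jovanović [1] proposed a distributed flow for (1) with $d=1$ and $x\ge0$. It is continuous in the state and conserves the total resource. Their main result [1, Theorem 3] is global asymptotic stability for strongly convex costs with Lipschitz gradients on a fixed connected undirected graph.

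Two lines of work are relevant. The first concerns rates of primal-dual flows. Global exponential stability holds under rank or range conditions on the constraints [2], [3], [5]; see also [6]. Semi-global exponential stability holds under a constraint qualification [4] or polyhedrality [5]. The flow of [1] connects to this theory through a change of coordinates that uses the square root of the Laplacian. This requires a constant symmetric Laplacian, as does the Lyapunov function in [1].

The second line concerns directed communication. Cherukuri and Cortés [7] treat weight-balanced digraphs with a discontinuous Laplacian flow based on an exact penalty. Gharesifard and Cortés [8] show that a saddle-point flow for consensus optimization can fail on such graphs, and they recover convergence by tuning a gain. Sufficient conditions for other primal-dual algorithms on directed or time-varying graphs appear in [9]–[12]. For linear second-order consensus, Yu, Chen, and Cao [13] give an exact eigenvalue condition. We know of no earlier stability criterion for the flow of [1] on directed or switching networks.

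We give such a criterion without modifying the flow. Theorem 4 proves global asymptotic stability on switching, strongly connected, weight-balanced digraphs under a single inequality $\sigma<\kappa$. It contains [1, Theorem 3] as a case with $\sigma=0$. Theorem 7 shows that, when four resources are allowed, this inequality gives the exact critical penalty parameter of *every* fixed digraph in this class. Theorem 9 shows that it cannot be relaxed even to $\sigma\le\kappa$ for the scalar problem of [1].

Section II contains the assumptions and background. Section III defines the network index and proves the stability theorems. Section IV constructs the problems that establish sharpness, and Section V lists what remains open.

## II. Problem formulation and background

Let $n\ge2$, $f(x)=\sum_j f_j(x_j)$, $g(x)=\sum_j g_j(x_j)$, and $\mathcal X=\{x:\sum_jx_j=b\}$. Set $P=I-\frac1n\mathbb 1\mathbb 1^T$. An $n\times n$ matrix acts on $\mathbb R^{nd}$ through its Kronecker product with $I_d$. We write $\mathrm i$ for the imaginary unit, a bar for complex conjugation, and $H$ for the conjugate transpose. The KKT pairs of (1) form the set

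$$
\Omega^\star=\{(x,y):\ x\in\mathcal X,\ \ y\in\partial g(x),\ \ P(\nabla f(x)+y)=0\}.
$$

*Assumption 1:* Each $f_j$ is $m$-strongly convex, $m>0$, and has a Lipschitz continuous gradient. Each $g_j$ is proper, lower semicontinuous, and convex. The set $\Omega^\star$ is nonempty.

The minimizer $x^\star$ is unique, so $\Omega^\star=\{x^\star\}\times Y^\star$. The multiplier need not be unique.

For $\mu>0$, let $M_{\mu g}(u)=\min_z\{g(z)+\frac1{2\mu}\|z-u\|^2\}$, with minimizer $\mathbf{prox}_{\mu g}(u)$. This Moreau envelope is convex, and its gradient $(u-\mathbf{prox}_{\mu g}(u))/\mu$ is $1/\mu$-Lipschitz. The proximal augmented Lagrangian [2] and its partial gradients are

$$
\begin{aligned}
\mathcal L_\mu(x,y)&=f(x)+M_{\mu g}(x+\mu y)-\tfrac\mu2\|y\|^2,\\
w(x,y)&:=\nabla_x\mathcal L_\mu=\nabla f(x)+\nabla M_{\mu g}(x+\mu y),\\
r(x,y)&:=\nabla_y\mathcal L_\mu=\mu\big(\nabla M_{\mu g}(x+\mu y)-y\big)=x-\mathbf{prox}_{\mu g}(x+\mu y).
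\end{aligned}
$$

A digraph with weights $a_{jk}\ge0$ has Laplacian $(Lu)_j=\sum_ka_{jk}(u_j-u_k)$. It is weight-balanced if $\mathbb 1^TL=0$, and then

$$
u^TLu=\tfrac12\sum_{j,k}a_{jk}(u_j-u_k)^2.\tag{2}
$$

*Assumption 2:* $\mathcal G$ is a nonempty compact set of Laplacians of strongly connected weight-balanced digraphs on $n$ nodes, and $t\mapsto L(t)\in\mathcal G$ is measurable.

No dwell time is imposed. By (2) and compactness, the algebraic connectivity

$$
\lambda=\min\{u^TLu:\ L\in\mathcal G,\ u\perp\mathbb 1,\ \|u\|=1\}
$$

is positive. Let $\Delta$ be the largest diagonal entry of any $L\in\mathcal G$.

## III. Primal-dual Laplacian gradient flow dynamics on digraphs

We study the dynamics of [1],

$$
\dot x=-L(t)\,w(x,y),\qquad \dot y=r(x,y),\qquad x(0)\in\mathcal X.\tag{3}
$$

The right-hand side is globally Lipschitz in $\psi=(x,y)$, so solutions exist and are unique for all $t\ge0$. Weight balance keeps $x(t)$ in $\mathcal X$, and all statements below refer to the state space $\mathcal X\times\mathbb R^{nd}$. Time derivatives are understood almost everywhere. Given $\psi^\star=(x^\star,y^\star)\in\Omega^\star$, we write $\tilde x=x-x^\star$ and $\tilde y=y-y^\star$. Note that $P\tilde x=\tilde x$.

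The first lemma adapts observations from [1], [2].

*Lemma 1:* Under Assumptions 1 and 2, the equilibria of (3) are the points where $Pw=0$ and $r=0$, and they form the set $\Omega^\star$. For every $\psi^\star\in\Omega^\star$,

$$
\tilde x^Tw-\tilde y^Tr\ \ge\ m\|\tilde x\|^2+\tfrac1\mu\|r\|^2.\tag{4}
$$

*Proof:* Each $L\in\mathcal G$ has the same null space as $P$. Also, $r=0$ is equivalent to $y\in\partial g(x)$, and in that case $w=\nabla f(x)+y$. This proves the first claim.

Let $z=x-r=\mathbf{prox}_{\mu g}(x+\mu y)$ and $v=y+r/\mu\in\partial g(z)$. Since $w=\nabla f(x)+v$ and $\tilde x^T(\nabla f(x^\star)+y^\star)=0$, the left side of (4) equals

$$
\tilde x^T\big(\nabla f(x)-\nabla f(x^\star)\big)+(z-x^\star)^T(v-y^\star)+\tfrac1\mu\|r\|^2.
$$

Strong convexity of $f$ and monotonicity of $\partial g$ give (4). ■

We call (3) *globally asymptotically stable* if every point of $\Omega^\star$ is Lyapunov stable and every solution converges to some $\psi_\infty\in\Omega^\star$. We call the convergence *semi-globally exponential* if, for each bounded set of initial conditions, there are $c_1,c_2>0$, independent of the switching signal, such that

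$$
\|\psi(t)-\psi_\infty\|\le c_1e^{-c_2t}\operatorname{dist}(\psi(0),\Omega^\star).
$$

### A. The network index

Define $\sigma(\mathcal G)$ as the infimum of those $\rho\ge0$ for which some real symmetric $Q$ with $Q\mathbb 1=0$ satisfies

$$
\|(P-QL)u\|^2\le\rho^2\,u^TLu\qquad\text{for all }u\in\mathbb R^n,\ L\in\mathcal G.\tag{5}
$$

The index measures how well one symmetric matrix can invert all the Laplacians in $\mathcal G$. By a Schur complement, (5) is a linear matrix inequality in $(Q,\rho^2)$ for each $L$. It extends to $u\in\mathbb R^{nd}$ by summing over the resources.

We write $\sigma(L)$ for $\sigma(\{L\})$ and $K=L^\dagger$ for the pseudoinverse, so that $KL=LK=P$.

*Lemma 2:* Let Assumption 2 hold.

(i) $\sigma(\mathcal G)^2\le\dfrac1\lambda-\dfrac1{2\Delta}$.

(ii) For a single Laplacian,

$$
\sigma(L)=\max\left\{\frac{|\operatorname{Im}\xi^HK\xi|}{\sqrt{\operatorname{Re}\xi^HK\xi}}:\ \xi\in\mathbb C^n,\ \mathbb 1^T\xi=0,\ \|\xi\|=1\right\}.\tag{6}
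$$

In particular, $\sigma(L)=0$ if and only if $L=L^T$.

*Proof:* (i) The Cauchy–Schwarz inequality and (2) give $\|Lu\|^2\le2\Delta\,u^TLu$. For $Q=P/(2\Delta)$,

$$
\|(P-QL)u\|^2=\|Pu\|^2-\frac{u^TLu}{\Delta}+\frac{\|Lu\|^2}{4\Delta^2}\le\Big(\frac1\lambda-\frac1{2\Delta}\Big)u^TLu.
$$

(ii) Restrict all matrices to $\mathbb 1^\perp$, using a real orthonormal basis. Write $K=S+A$ with $S=S^T\succ0$ and $A=-A^T$. The substitution $v=Lu$ turns (5) into

$$
\|(K-Q)v\|^2\le\rho^2\,v^TSv\qquad\text{for all }v\perp\mathbb 1.\tag{7}
$$

This inequality extends to complex vectors. For a unit vector $\xi$, it gives

$$
|\operatorname{Im}\xi^HK\xi|=|\operatorname{Im}\xi^H(K-Q)\xi|\le\rho\sqrt{\xi^HS\xi}.
$$

Hence the maximum in (6) is at most $\sigma(L)$.

Conversely, let $\rho$ exceed that maximum. Then $\Pi(\omega)=I+2\mathrm i\omega A+\rho^2\omega^2S$ is positive definite for every real $\omega$. We use the spectral factorization theorem [16, Ch. 12]: a quadratic matrix polynomial with Hermitian coefficients and positive definite leading coefficient that is positive semidefinite on $\mathbb R$ equals $F(\omega)^HF(\omega)$ on $\mathbb R$, for a square matrix polynomial $F$ of degree one.

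Since $\Pi(0)=I$, the matrix $F(0)$ is unitary, and we may take $F(\omega)=I+\mathrm i\omega N$. Comparing coefficients yields $N-N^H=2A$ and $N^HN=\rho^2S$. The entrywise real part $N_r$ of $N$ satisfies $N_r-N_r^T=2A$, and $\|N_rv\|\le\|Nv\|$ for real $v$. Thus $Q=K-N_r$ is symmetric and satisfies (7). ■

If $L$ is normal, the numbers $\xi^HK\xi$ fill the convex hull of the nonzero eigenvalues of $K$. Since the regions $\{(\operatorname{Im}\nu)^2\le\rho^2\operatorname{Re}\nu\}$ are convex, the maximum in (6) is attained at an eigenvector. For the directed ring with $n\ge3$ nodes and weight $a$, these eigenvalues are $(1+\mathrm i\cot(\pi k/n))/(2a)$, $1\le k<n$. Therefore

$$
\lambda=2a\sin^2(\pi/n),\qquad\sigma(L)^2=\cos^2(\pi/n)/\lambda,\tag{8}
$$

and Lemma 2(i) holds with equality.

### B. Global asymptotic stability

The next lemma replaces LaSalle's principle, which does not apply directly under switching. Put $E=\|\tilde x\|^2+\|Pw\|^2+\|r\|^2$. We call $g$ polyhedral if its epigraph is a polyhedron, as it is for nonnegativity and box constraints.

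*Lemma 3:* Let Assumptions 1 and 2 hold. Suppose there are $c,C>0$ such that, for each $\psi^\star\in\Omega^\star$, some continuously differentiable $V$ satisfies

$$
c\|\psi-\psi^\star\|^2\le V(\psi)\le C\|\psi-\psi^\star\|^2,\qquad\dot V\le-cE\tag{9}
$$

along (3), for all $L\in\mathcal G$. Then (3) is globally asymptotically stable. If $g$ is polyhedral, convergence is semi-globally exponential.

*Proof:* Let $C_0=C/c$. For $t\ge t_0$ and every $\psi^\star\in\Omega^\star$,

$$
\|\psi(t)-\psi^\star\|^2\le C_0\|\psi(t_0)-\psi^\star\|^2,\qquad\int_{t_0}^\infty E\,dt\le C_0\|\psi(t_0)-\psi^\star\|^2.\tag{10}
$$

The first bound gives stability and boundedness. The second gives times $t_k\to\infty$ at which $E\to0$, so a subsequence of $\psi(t_k)$ converges to some $\psi_\infty\in\Omega^\star$. The first bound, with $\psi^\star=\psi_\infty$ and $t_0=t_k$, now shows that $\psi(t)\to\psi_\infty$.

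If $g$ is polyhedral, the map $G(y)=(Pw(x^\star,y),r(x^\star,y))$ is piecewise affine and has zero set $Y^\star$. Robinson's theorem [17] states that such a map obeys $\operatorname{dist}(y,Y^\star)\le C'\|G(y)\|$ whenever $\|G(y)\|$ is below a fixed positive number. After enlarging $C'$, the bound holds on any given bounded set.

By (10), solutions from a bounded set remain in a bounded set. Since $w$ and $r$ are Lipschitz in $x$, the distance $\delta(t)=\operatorname{dist}(\psi(t),\Omega^\star)$ satisfies $\delta^2\le C_1E$ along all of them, for some $C_1$. Applying (10) with nearest points of $\Omega^\star$ gives

$$
T\delta(t_0+T)^2\le C_0\int_{t_0}^{t_0+T}\delta^2\,dt\le C_0^2C_1\,\delta(t_0)^2.
$$

So $\delta$ is at least halved over each interval of length $T=4C_0^2C_1$, and by (10) it grows by at most a factor $\sqrt{C_0}$ in between. Finally, (10) gives $\|\psi(t)-\psi_\infty\|\le(1+\sqrt{C_0})\,\delta(t)$. ■

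We now state the main result. Define

$$
\kappa(m,\mu)=\begin{cases}2\sqrt{m/\mu},&m\mu\le1,\\ m+1/\mu,&m\mu\ge1.\end{cases}
$$

The proofs use the constants

$$
\alpha=\max\{0,\tfrac12(m-\tfrac1\mu)\},\qquad\beta=\alpha+\tfrac1\mu,\qquad q=\min\{1,m\mu\},
$$

which satisfy

$$
\kappa^2=4\beta(m-\alpha)=4\beta^2q=(m+q/\mu)^2/q.\tag{11}
$$

*Theorem 4:* Let Assumptions 1 and 2 hold, and let $\sigma(\mathcal G)<\kappa(m,\mu)$. Then (3) is globally asymptotically stable. If $g$ is polyhedral, convergence is semi-globally exponential.

*Proof:* Choose $\rho<\kappa$ and $Q$ that satisfy (5). By (11), there is $\tau\in(0,\beta)$ with

$$
\rho^2<4\tau(m-\alpha).\tag{12}
$$

For $\psi^\star\in\Omega^\star$, let

$$
\Phi(x,y)=\mathcal L_\mu(x,y)-\mathcal L_\mu(x^\star,y^\star),\qquad\Psi(y)=-\Phi(x^\star,y),
$$

and consider

$$
V=\tfrac12\tilde x^TQ\tilde x+\tfrac12\|\tilde y\|^2+\tau\Phi+2\alpha\Psi.
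$$

For symmetric $L$ and $Q=L^\dagger$, the first two terms are the Lyapunov function of [1]. Adding a potential to a quadratic form is the classical device behind the Popov criterion [14]. Here neither $Q$ nor $\Phi$ need be nonnegative. We verify (9) in three steps.

*Step 1: Decrease.* By (4) and (5), the derivative of the first two terms is

$$
\tilde x^T(P-QL)w-\tilde x^Tw+\tilde y^Tr\le\rho\|\tilde x\|\sqrt{w^TLw}-m\|\tilde x\|^2-\tfrac1\mu\|r\|^2.
$$

Next, $\dot\Phi=-w^TLw+\|r\|^2$. Let $r_0=r(x^\star,y)$. Since $r$ is $1$-Lipschitz in $x$,

$$
2\dot\Psi=-2r_0^Tr\le\|r-r_0\|^2-\|r\|^2\le\|\tilde x\|^2-\|r\|^2.
$$

Adding these estimates gives

$$
\dot V\le-(m-\alpha)\|\tilde x\|^2+\rho\|\tilde x\|\sqrt{w^TLw}-\tau\,w^TLw-(\beta-\tau)\|r\|^2.
$$

By (12), the first three terms are a negative definite form in $(\|\tilde x\|,\sqrt{w^TLw})$. As $w^TLw\ge\lambda\|Pw\|^2$, we obtain $\dot V\le-cE$.

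*Step 2: A lower bound on $Q$.* Fix $L\in\mathcal G$ and let $\dot u=-Lu$ with $u(0)=\tilde x$. Then $Pu=u$ and $u(t)\to0$. By (5),

$$
\begin{aligned}
\frac{d}{dt}\,\frac12u^T\Big(Q+\frac{\rho^2}4I\Big)u&=u^T(P-QL)u-\|u\|^2-\frac{\rho^2}4u^TLu\\
&\le-\Big(\|u\|-\frac\rho2\sqrt{u^TLu}\Big)^2.
\end{aligned}
$$

A nonincreasing function that tends to zero is nonnegative. Hence

$$
\tilde x^TQ\tilde x\ge-\tfrac{\rho^2}4\|\tilde x\|^2.\tag{13}
$$

*Step 3: Quadratic bounds on $V$.* Define

$$
\begin{aligned}
B_f&=f(x)-f(x^\star)-\nabla f(x^\star)^T\tilde x\ \ge\ \tfrac m2\|\tilde x\|^2,\\
B(u)&=M_{\mu g}(x^\star+\mu y^\star+u)-M_{\mu g}(x^\star+\mu y^\star)-u^Ty^\star.
\end{aligned}
$$

Since $\nabla M_{\mu g}(x^\star+\mu y^\star)=y^\star$, we have $0\le B(u)\le\|u\|^2/(2\mu)$. The linear terms in $\Phi$ sum to $\tilde x^T(\nabla f(x^\star)+y^\star)=0$, so

$$
\Phi=B_f+B(\tilde x+\mu\tilde y)-\tfrac\mu2\|\tilde y\|^2,\qquad\Psi=\tfrac\mu2\|\tilde y\|^2-B(\mu\tilde y)\ge0.\tag{14}
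$$

Together with Lipschitz continuity of $\nabla f$, this gives the upper bound in (9).

For the lower bound, put $B_1=B(\tilde x+\mu\tilde y)$. Because $B$ is nonnegative with a $1/\mu$-Lipschitz gradient, $\|\nabla B\|^2\le2B/\mu$. The descent lemma at $\tilde x+\mu\tilde y$, followed by Cauchy–Schwarz, yields

$$
\alpha B(\mu\tilde y)\le\alpha\Big(\sqrt{B_1}+\frac{\|\tilde x\|}{\sqrt{2\mu}}\Big)^2\le\Big(\alpha+\frac1\mu\Big)\Big(B_1+\frac\alpha2\|\tilde x\|^2\Big).
$$

Using (14) and $\beta\mu=1+\alpha\mu$, we find

$$
\begin{aligned}
W:=\tfrac12\|\tilde y\|^2+\beta\Phi+2\alpha\Psi&=\beta B_f+\beta B_1-\alpha B(\mu\tilde y)+\alpha\Psi\\
&\ge\tfrac12\beta(m-\alpha)\|\tilde x\|^2.
\end{aligned}
$$

Combining this with (13),

$$
\begin{aligned}
V&=\tfrac12\tilde x^TQ\tilde x+\tfrac\tau\beta W+\big(1-\tfrac\tau\beta\big)\big(\tfrac12\|\tilde y\|^2+2\alpha\Psi\big)\\
&\ge\tfrac12\Big(\tau(m-\alpha)-\tfrac{\rho^2}4\Big)\|\tilde x\|^2+\tfrac12\big(1-\tfrac\tau\beta\big)\|\tilde y\|^2.
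\end{aligned}
$$

Both coefficients are positive. None of the constants depends on $\psi^\star$, so Lemma 3 applies. ■

*Remark 1:* The hypothesis $\sigma<\kappa$ does not involve the Lipschitz constant of $\nabla f$. It is equivalent to $\mu<\mu^\star$, where

$$
\mu^\star=\begin{cases}\infty,&\sigma\le m,\\ 1/(\sigma-m),&m<\sigma\le2m,\\ 4m/\sigma^2,&\sigma\ge2m.\end{cases}\tag{15}
$$

Thus a small enough $\mu$ works for every network in Assumption 2. A fixed undirected graph has $\sigma=0$, so every $\mu$ works, which recovers [1, Theorem 3].

*Remark 2:* The exponential estimate cannot be global in general, for the same reason as in the example of [4]. With $d=1$, $x\ge0$, and $b>0$, the multiplier is unique and $\dot y=\min\{x,-\mu y\}$ entrywise. Hence $\mathbb 1^T\dot y\le b$. Starting from $(x^\star,y^\star-R\mathbb 1)$, it takes time at least $nR/(2b)$ to halve the error.

### C. A cost-independent penalty for one resource

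When $\sigma>0$, the bound (15) tends to zero with $m$. For $d=1$, the ordering of the real line allows a second criterion without this drawback. Define the grounded connectivity

$$
\gamma=\min\{u^TLu:\ L\in\mathcal G,\ \|u\|=1,\ u_j=0\text{ for some }j\}.
$$

A vector with a zero entry satisfies $\|Pu\|^2\ge\|u\|^2/n$, so $\gamma\ge\lambda/n$.

*Theorem 5:* Let Assumptions 1 and 2 hold with $d=1$. If $(m+1/\mu)^2\gamma>1$, the conclusions of Theorem 4 hold. In particular, they hold for every $m>0$ when $\mu\le\sqrt\gamma$.

*Proof:* We use the sum of the primal and dual gaps, as in [15] and [5]. Let $\hat x(y)$ minimize $\Phi(\cdot,y)$ over $\mathcal X$, and let $h(y)$ be the minimum. The map $w$ is $m$-strongly monotone in $x$ and $1$-Lipschitz in $y$. Hence $\hat x$ is $1/m$-Lipschitz, with $\hat x(y^\star)=x^\star$. By Danskin's theorem, $h$ is continuously differentiable with gradient $\hat r=r(\hat x,y)$. By (14),

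$$
-\tfrac\mu2\|\tilde y\|^2\le h(y)\le-\Psi(y)\le0.
$$

For $\epsilon>0$, let $V=\Phi-2h+\frac\epsilon2\|\tilde y\|^2$. Then $V\ge\frac m2\|x-\hat x\|^2+\frac\epsilon2\|\tilde y\|^2$. Together with $\|\hat x-x^\star\|\le\|\tilde y\|/m$ and (14), this gives both quadratic bounds in (9). Moreover,

$$
\tfrac{d}{dt}(\Phi-2h)=-w^TLw+\|r\|^2-2\hat r^Tr\le-w^TLw+\|r-\hat r\|^2.\tag{16}
$$

Optimality of $\hat x$ means that $w(\hat x,y)=p\mathbb 1$ for a scalar $p$. By separability, there are $\theta_j\in[0,1]$ and $m_j\ge m$ such that

$$
r_j-\hat r_j=\theta_j(x_j-\hat x_j),\qquad w_j-p=(m_j+\theta_j/\mu)(x_j-\hat x_j).
$$

It follows that $(m+1/\mu)|r_j-\hat r_j|\le|w_j-p|$. Since the differences $x_j-\hat x_j$ sum to zero, it also follows that $p\in[\min_jw_j,\max_jw_j]$. By convexity in $p$,

$$
(m+\tfrac1\mu)^2\|r-\hat r\|^2\le\|w-p\mathbb 1\|^2\le\max_j\|w-w_j\mathbb 1\|^2\le\frac{w^TLw}\gamma.
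$$

Thus the right side of (16) is at most $-c_0\|Pw\|^2$, where $c_0=\lambda\big(1-\gamma^{-1}(m+1/\mu)^{-2}\big)>0$. Finally, (4) and Young's inequality give

$$
\tilde y^Tr\le\tfrac1{2m}\|Pw\|^2-\tfrac m2\|\tilde x\|^2-\tfrac1\mu\|r\|^2.
$$

Taking $\epsilon=mc_0$ yields $\dot V\le-cE$, and Lemma 3 applies. ■

## IV. Examples: dispatch problems that show sharpness

All examples use a fixed digraph, box or nonnegativity constraints, and quadratic costs. Choose a point $x^\star$ in the constraint set, a vector $y^\star\in\partial g(x^\star)$, and a symmetric block diagonal $R\succeq mI$. Set

$$
f(x)=\tfrac12\tilde x^TR\tilde x-\tilde x^Ty^\star,\qquad b=\textstyle\sum_jx_j^\star.\tag{17}
$$

Then Assumption 1 holds and $(x^\star,y^\star)\in\Omega^\star$.

Let $D$ be the diagonal projection onto the coordinates at which a bound is active, and suppose that $y^\star$ is nonzero in each of them. In a neighborhood of the equilibrium, (3) is exactly the linear system

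$$
\dot{\tilde x}=-L\big(R\tilde x+\tfrac1\mu D\tilde x+D\tilde y\big),\qquad\dot{\tilde y}=D\tilde x-\mu(I-D)\tilde y.\tag{18}
$$

Substitution shows that $e^{st}(X,DX/s)$ solves (18) whenever $s\ne0$, $PX=X$, and

$$
P\big(sKX+RX+(\tfrac1\mu+\tfrac1s)DX\big)=0.\tag{19}
$$

We also need the root condition that underlies the consensus criterion of [13].

*Lemma 6:* Let $a,q>0$, $\operatorname{Re}\nu>0$, and $a^2\operatorname{Re}\nu<q(\operatorname{Im}\nu)^2$. Then $\nu s^2+as+q$ has a simple root with positive real part.

*Proof:* The discriminant $\chi=a^2-4q\nu$ is not real, so the roots are simple. The hypothesis is equivalent to $|\chi|>a^2+4q\operatorname{Re}\nu$. Therefore $2(\operatorname{Re}\sqrt\chi)^2=|\chi|+\operatorname{Re}\chi>2a^2$. One of the reciprocal roots $(-a\pm\sqrt\chi)/(2q)$ thus has positive real part. ■

### A. The threshold is exact on every fixed digraph

*Theorem 7:* Let $L$ be the Laplacian of a strongly connected weight-balanced digraph, and let $m,\mu>0$ satisfy $\sigma(L)>\kappa(m,\mu)$. There is a problem satisfying Assumption 1, with $d=4$, quadratic costs, and constraints $x_j\in[0,1]^4$, for which (3) has an unstable equilibrium.

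*Proof:* Let $\xi$ attain the maximum in (6), and put $\nu=\xi^HK\xi$. By (11), Lemma 6 applies with $a=m+\delta+q/\mu$ for some $\delta>0$. Let $s_0$ be the resulting root. Although $\xi$ need not be an eigenvector of $L$, we will construct local costs that turn it into a mode.

Identify $\mathbb R^4$ with $\mathbb C^2$ by pairing consecutive coordinates. A Hermitian $2\times2$ matrix then acts as a real symmetric $4\times4$ matrix, and a $\mathbb C^2$-valued solution of (18) is a real solution. Choose

$$
\begin{aligned}
x_1^\star&=(1,1,\tfrac12,\tfrac12),&y_1^\star&=(1,1,0,0),\\
x_j^\star&=(0,0,\tfrac12,\tfrac12),&y_j^\star&=(-1,-1,0,0),\qquad j\ge2.
\end{aligned}
$$

At each node, $D$ acts on $\mathbb C^2$ as $\operatorname{diag}(1,0)$. The vectors $v_1=(\sqrt q,\sqrt{1-q})$ and $v_2=(-\sqrt{1-q},\sqrt q)$ are orthonormal, and $v_1^HDv_1=q$.

For real $\epsilon$, for $s$ near $s_0$, and for $\eta\in\mathbb C^n$ with $\mathbb 1^T\eta=0$, define

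$$
\begin{aligned}
X_j&=\xi_jv_1+\epsilon\eta_jv_2,\\
Z_j&=s(KX)_j+mX_j+(\tfrac1\mu+\tfrac1s)DX_j,\\
F_j(\epsilon,\eta,s)&=\bar\eta_j-X_j^HZ_j.
\end{aligned}
$$

We first solve $F=(\delta/n)\mathbb 1$. At $\epsilon=0$, we have $F=\bar\eta+\zeta(s)$, where $\zeta$ is holomorphic, does not depend on $\eta$, and satisfies

$$
\mathbb 1^T\zeta(s)=-\big(s\nu+m+\tfrac q\mu+\tfrac qs\big)=\delta-\frac{\nu s^2+as+q}s.
$$

Thus $\mathbb 1^T\zeta(s_0)=\delta$, and $\bar\eta=(\delta/n)\mathbb 1-\zeta(s_0)$ is an admissible solution at $\epsilon=0$, $s=s_0$.

The derivative of $F$ in $(\eta,s)$ at this point is the real-linear map $(\eta',s')\mapsto\overline{\eta'}+\zeta'(s_0)s'$, between spaces of real dimension $2n$. It is injective, because $\mathbb 1^T\eta'=0$ while $\mathbb 1^T\zeta'(s_0)\ne0$ by simplicity of the root. The implicit function theorem provides a solution $(\eta,s)$ with $\operatorname{Re}s>0$ for some small $\epsilon>0$.

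For this solution, put

$$
u_j=\frac{v_2}\epsilon-Z_j,\qquad R_j=mI+\frac n\delta u_ju_j^H\succeq mI.
$$

We have $X_j^Hu_j=F_j=\delta/n$, so $R_jX_j=mX_j+u_j$. Consequently,

$$
s(KX)_j+R_jX_j+(\tfrac1\mu+\tfrac1s)DX_j=v_2/\epsilon
$$

for every $j$. This proves (19) for $R=\operatorname{diag}(R_1,\dots,R_n)$.

Since $X\ne0$ and $\operatorname{Re}s>0$, arbitrarily small multiples of $e^{st}(X,DX/s)$ leave a fixed neighborhood in which (18) holds. The equilibrium for the cost (17) is therefore unstable. ■

Theorems 4 and 7 show that (15) is the exact critical penalty of each fixed strongly connected weight-balanced digraph. Below it, all problems in Assumption 1 are solved from every initial state with $x(0)\in\mathcal X$. Above it, some quadratic problem is unstable. They also give an exact criterion when only a bound on connectivity is known.

*Corollary 8:* Fix $m,\mu,\lambda_0>0$. Dynamics (3) are globally asymptotically stable for all $n$ and $d$, all problems in Assumption 1, and all networks in Assumption 2 with $\lambda\ge\lambda_0$, if and only if $\lambda_0\,\kappa(m,\mu)^2\ge1$.

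*Proof:* If the inequality holds, Lemma 2(i) gives $\sigma^2<1/\lambda_0\le\kappa^2$, and Theorem 4 applies. Otherwise, by (8), a long enough directed ring scaled to have $\lambda=\lambda_0$ satisfies $\sigma>\kappa$, and Theorem 7 applies. ■

### B. Sharpness for one resource

The constant $\kappa$ is also optimal for the problem class of [1].

*Theorem 9:* For all $m,\mu>0$, there are a strongly connected weight-balanced digraph with $\sigma(L)=\kappa(m,\mu)$ and a problem with $d=1$, constraints $x\ge0$, $b>0$, and quadratic costs with $f_j''=m$, for which (3) has a periodic solution with nonconstant $x$.

*Proof:* Choose an integer $\ell\ge1$ and $\theta\in[0,1)$ with $1+\theta^2\ell=1/q$. Take three disjoint undirected stars, each with one hub, $\ell$ leaves, and unit weights, and let $L_{\rm st}$ be their Laplacian. All off-diagonal entries of the symmetric Laplacian

$$
L_0=\theta L_{\rm st}+(1-\theta)P
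$$

are negative. Use (17) with $R=mI$, where $(x_j^\star,y_j^\star)=(1,0)$ at hubs and $(0,-1)$ at leaves. Then $b=3$, and $D$ projects onto the leaves.

Let $\xi$ be the normalization of the vector that, on star $k\in\{0,1,2\}$, equals $e^{2\pi\mathrm ik/3}$ at each leaf and $-\theta\ell e^{2\pi\mathrm ik/3}$ at the hub. Put $\eta=D\xi$. Both vectors are orthogonal to $\mathbb 1$, and direct calculation gives

$$
L_0\eta=\xi,\qquad\eta^H\xi=q,\qquad\xi^T\xi=\eta^T\xi=0.\tag{20}
$$

Define the real matrices

$$
J=\mathrm i\beta(\xi\eta^H-\bar\xi\eta^T),\qquad K=\epsilon^{-2}L_0^\dagger+\epsilon^{-1}(J-J^T),\qquad L=K^\dagger.
$$

The matrix $L$ has zero row and column sums, and $\epsilon^{-2}L\to L_0$ as $\epsilon\to0$. For small $\epsilon>0$, it is therefore the Laplacian of a strongly connected weight-balanced digraph.

By (20), $J\xi=\mathrm i\beta q\xi$ and $J^T\xi=-\mathrm i\beta\eta$. We also have

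$$
\beta(q\xi+\eta)=m\xi+\eta/\mu.
$$

Indeed, if $m\mu\le1$, then $\beta=1/\mu$ and $q=m\mu$. If $m\mu\ge1$, then $q=1$, $\theta=0$, $\eta=\xi$, and $2\beta=m+1/\mu$. With $s=\mathrm i\epsilon$, it follows that

$$
sK\xi=-m\xi-(\tfrac1\mu+\tfrac1s)D\xi.
$$

Hence (19) holds with $X=\xi$. The real part of a small multiple of $e^{\mathrm i\epsilon t}(\xi,\eta/s)$ stays in the region where (18) holds and gives the periodic solution. By Theorem 4, $\sigma(L)\ge\kappa$.

For the reverse inequality, take the symmetric matrix $Q=K-2J/\epsilon$. By (20), the vectors $\xi$ and $\bar\xi$ are orthonormal. They are also orthogonal, with squared norm $q$, in the inner product defined by $L_0^\dagger$ on $\mathbb 1^\perp$. For real $v\perp\mathbb 1$, Bessel's inequality gives $2|\eta^Hv|^2\le q\,v^TL_0^\dagger v$. Therefore

$$
\|(K-Q)v\|^2=8\beta^2\epsilon^{-2}|\eta^Hv|^2\le4\beta^2q\,v^TKv=\kappa^2\,v^TKv.
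$$

This is (7) with $\rho=\kappa$, so $\sigma(L)=\kappa$. ■

*Remark 3:* Theorem 5 is nearly sharp on the unit-weight directed ring, where $\gamma=2\sin^2(\pi/(2n))$. It guarantees stability if $m+1/\mu>1/(\sqrt2\sin(\pi/(2n)))$. In the other direction, use (17) with $R=mI$, constraints $x_j\in[0,1]$, $x^\star=(1,0,\dots,0)$, and $y^\star=(1,-1,\dots,-1)$. Then $D=I$. For an eigenvector of $K$ with eigenvalue $\nu\ne0$, equation (19) becomes $\nu s^2+(m+1/\mu)s+1=0$. Lemma 6 and (8) give instability if $m+1/\mu<\cot(\pi/n)/\sqrt2$. The ratio of the two bounds tends to $2$ as $n\to\infty$.

## V. Concluding remarks

For strongly convex costs with Lipschitz gradients, the primal-dual Laplacian gradient flow remains globally asymptotically stable on switching, strongly connected, weight-balanced digraphs when $\sigma<\kappa$. For a fixed digraph and problems with four resources, the critical penalty is determined by $m$ and the numerical range of $L^\dagger$. Quadratic problems already exhibit the failure beyond it.

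Three questions remain open. First, we have not determined the exact threshold of an individual digraph for $d\le3$; Theorem 5 shows that it can exceed (15) when $d=1$. Second, Corollary 8 is exact over a class of networks, but $\sigma(\mathcal G)<\kappa$ may be conservative for a particular switching family. Third, we have shown failure at $\sigma(L)=\kappa$ only for the digraphs of Theorem 9.
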